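# The Limits of Model Averaging Prediction with Nested Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how closely data-driven weights can approach the best average of the probabilities predicted by nested logit models of growing dimension. We assume bounded logit indices and a leverage condition, and we use $K=n^{o(1)}$ folds. The critical size of the lowest averaging risk is $n^{-4/5}$. When that risk exceeds a bound of order $n^{-4/5+o(1)}$, K-fold cross-validation with $K\to\infty$ is asymptotically optimal. When it is $n^{a-1}$ with $0<a<1/5$, every prediction method exceeds it by a factor $n^{(1-5a)/8}$ in the worst case. The worst-case factor of K-fold cross-validation is larger, namely $n^{(1-5a)/6}$, and a penalized criterion attains the smaller factor without knowledge of $a$. These factors are sharp up to $n^{\epsilon}$ for every $\epsilon>0$. The lower bounds use distributions that vary with $n$, and an index bound that depends on $a$ and $\epsilon$ but not on $n$.

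**Keywords:** Asymptotic optimality, Cross-validation, Logit model, Minimax lower bound, Model averaging.

**JEL Classification:** C25, C52, C53

## 1 Introduction

A common way to predict a binary outcome from an ordered list of regressors is to fit nested logit models and average their predicted probabilities. The benchmark for such a procedure is the risk $r_n$ of the best fixed weights. A weighting rule is called asymptotically optimal if the ratio of its risk to $r_n$ tends to one.

Zhang and Liu (2023) prove this property for K-fold cross-validation with general quasi-likelihood models, and they apply the method to nested logit models of credit default. Their theorem keeps the dimension of each model fixed. It also requires the lowest limiting risk $\xi_n$ to dominate $Mn^{-1/2}$, where $M$ is the number of models. They leave growing dimensions open.

For nested least squares, far less is needed. Peng et al. (2025) bound the cost of estimating the weights by a power of $\log n$ divided by $n$ when, for example, the variance is known and the coefficients decay polynomially. Related results for ordered linear estimators are due to Kneip (1994) and Cavalier and Tsybakov (2001). A logit fit with a bounded index is locally a weighted least squares fit, so one might expect nested logit models to behave in the same way.

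We show that they do not, and we determine how much is lost. Under bounded indices and a leverage condition, and with $K=n^{o(1)}$, we obtain three results.

First, the requirement of Zhang and Liu can be lowered to $n^{-4/5+o(1)}$, with no factor of $M$. The exponent $4/5$ cannot be improved by any method.

Second, below this level the benchmark is unattainable by a polynomial factor. The smallest worst-case risk ratio has exponent $1/8$. The lower bound holds for all predictors, whether or not they average the candidate models.

Third, the worst-case ratio of K-fold cross-validation has exponent $1/6$. A concave penalty on the effective dimension of the average lowers it to $1/8$. Here the worst cases are taken over all fixed index bounds.

These results come from a feature of the procedure of Zhang and Liu: the models are linear on the index scale but are averaged on the probability scale. With nested least squares, no average of limiting predictions improves on the largest model. With nested logit models, the errors can cancel. We build $O(\log n)$ small models that cancel the common error of many larger ones. The weights on the larger models can then encode a high-dimensional signal. The infeasible best weights obtain this signal at almost no cost in variance, whereas a statistician must estimate it.

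Several lower bounds are related to ours. Tsybakov (2003) finds the optimal rates for averaging arbitrary fixed functions. Those functions can be chosen freely, while ours must solve the likelihood equations of one nested sequence. Peng et al. (2025) and Peng (2025) show that the best average over all subsets of $p$ orthogonal regressors is unattainable, and the latter paper identifies a ratio of order $\log p$. Wan et al. (2025) give a lower bound for estimating the weights of linear models with disjoint regressors. These two settings are non-nested.

On the positive side, Zhang et al. (2016) and Wan et al. (2025) prove optimality for generalized linear models of growing dimension. They average coefficients, which defines a different benchmark. Yu et al. (2024) extend cross-validation averaging to general loss functions. We know of no earlier polynomial lower bound on the risk ratio for nested maximum likelihood fits.

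Our upper bounds use the Pythagorean identity of Csiszár (1975) and Maurey's sampling argument (Pisier, 1981), in the stratified form of Makovoz (1996) and Klusowski and Barron (2018). Our lower bounds perturb a monotone staircase, as is customary in estimation under order restrictions (Birgé, 1987).

Section 2 defines the predictions, and Section 3 the weight criteria. Section 4 states the theorems. Section 5 constructs the design behind the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Prediction procedure

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be i.i.d. with $Y_i\in\{0,1\}$. Put $\mu(\mathbf x)=\Pr(Y=1\mid\mathbf X=\mathbf x)$ and $\varepsilon_i=Y_i-\mu(\mathbf X_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{\mathbf X})$. Let $\Lambda(u)=(1+e^{-u})^{-1}$ and $\ell=\Lambda^{-1}$.

The regressors are known, linearly independent functions of $\mathbf X$. Model $m$ is the logit model whose index lies in the span $\mathcal V_m$ of the first $p_m$ regressors, where $1\le p_1<\dots<p_M=p$. We call a distribution together with such a list of models a *design*. The design may depend on $n$.

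Let $\widehat f_m$ be the probability fitted by maximum likelihood in model $m$. If there is no unique maximizer, set $\widehat f_m=1/2$. The limiting prediction is $f_m=\Lambda(\eta_m)$, where $\eta_m\in\mathcal V_m$ maximizes the expected log-likelihood. With $e_m=f_m-\mu$, it is characterized by

$$
\langle e_m,g\rangle=0\qquad\text{for all }g\in\mathcal V_m. \tag{2.1}
$$

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$. For any family $g_1,\dots,g_M$, write $g(\mathbf w)=\sum_mw_mg_m$. The averaging prediction of $Y_{n+1}$ is $\widehat f(\mathbf w)$ evaluated at $\mathbf X_{n+1}$. Its loss, risk and limiting risk are

$$
\mathcal L(\mathbf w)=\|\widehat f(\mathbf w)-\mu\|^2,\qquad R(\mathbf w)=\mathrm E\mathcal L(\mathbf w),\qquad R^*(\mathbf w)=\|e(\mathbf w)\|^2 .
$$

Put $r_n=\min_{\mathcal W}R$ and $\xi_n=\min_{\mathcal W}R^*$.

As in Zhang and Liu (2023), $R(\widehat{\mathbf w})$ means that the expectation is taken before the estimated weights are inserted. Asymptotic optimality means $R(\widehat{\mathbf w})/r_n\to1$ in probability. Our bounds also cover the realized loss $\mathcal L(\widehat{\mathbf w})$.

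## 3 K-fold cross-validation

Split the sample into $K\ge2$ folds of size $J=n/K$. Let $\widehat f_m^{[-k]}$ be the fit that omits fold $k$, and let $k(i)$ be the fold of observation $i$. The weights $\widehat{\mathbf w}$ of Zhang and Liu minimize

$$
CV_K(\mathbf w)=\frac1n\sum_{i=1}^n\Big\{Y_i-\sum_mw_m\widehat f_m^{[-k(i)]}(\mathbf X_i)\Big\}^2
$$

over $\mathcal W$. Our results hold for every minimizer.

We also study a penalized version. Define the effective dimension

$$
D(\mathbf w)=\sum_{i,j}w_iw_j\min(p_i,p_j)\ge1 .
$$

For nested least squares, this quantity determines the variance of the average (Hansen, 2007). The penalized weights are

$$
\widetilde{\mathbf w}\in\operatorname*{argmin}_{\mathbf w\in\mathcal W}\big\{CV_K(\mathbf w)+\lambda_nD(\mathbf w)^{3/8}\big\},\qquad \lambda_n=Kn^{-7/8}\log^5n. \tag{3.1}
$$

Since $D^{3/8}=\min_{s>0}\{\frac38s^{-5/8}D+\frac58s^{3/8}\}$, problem (3.1) is a one-dimensional search over quadratic programs. It needs no additional model fits.

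## 4 Theoretical properties

We use three assumptions. All limits are taken as $n\to\infty$.

**Assumption 1.** *The indices $\eta_m$ exist. For a constant $B$, almost surely $|\ell(\mu)|\le B$ and $|\eta_m|\le B$ for all $m$.*

This keeps the true and limiting probabilities away from zero and one, uniformly in $n$.

**Assumption 2.** *With $\zeta=\sup_{0\ne g\in\mathcal V_M}\|g\|_\infty/\|g\|$, we have $\zeta^2p\le n/\log^4n$.*

This leverage condition makes every maximum likelihood fit asymptotically linear. If the regressors are bounded and the eigenvalues of their second moment matrix are bounded away from zero, then $\zeta^2=O(p)$. In that case $M$ and $p$ may be of order $n^{1/2}/\log^2n$.

**Assumption 3.** $\log K/\log n\to0$.

This allows a fixed $K$, or $K$ of order $\log n$. It excludes leave-one-out cross-validation.

Our first result applies to every method and does not use Assumption 3.

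**Theorem 1.** *Fix $0<a<1/5$ and $\epsilon>0$. There are a constant $B$ and, for all large $n$, a finite family $\mathcal F_n$ of designs with the following properties.*

*(i) The designs share the law of $\mathbf X$ and the candidate models. Each satisfies Assumptions 1 and 2, and has both $r_n$ and $\xi_n$ in $[n^{a-1-\epsilon},n^{a-1}]$.*

*(ii) For every sequence of estimators $\widehat g$ of $\mu$,*

$$
\max_{\mathcal F_n}\Pr\big\{\|\widehat g-\mu\|^2\ge n^{(1+3a)/8-1-\epsilon}\big\}\to1 .
$$

*The same holds with $\|\widehat g-\mu\|^2$ replaced by $R(\check{\mathbf w})$, for any data-driven weights $\check{\mathbf w}$.*

Thus the risk ratio of any method can be as large as $n^{(1-5a)/8-\epsilon}$. Taking $a$ close to $1/5$ shows that no condition of the form $\min(r_n,\xi_n)\ge n^{-\gamma}$ with $\gamma>4/5$ ensures asymptotic optimality. This includes cross-validation with any fixed or data-driven number of folds.

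The next theorem shows that $4/5$ is the correct exponent. Put $\rho_n=(K\log^5n/n)^{4/5}$.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $C$, depending only on $B$, such that the following hold with probability at least $1-n^{-2}$ for large $n$.*

*(i) We have*

$$
\max\{R(\widehat{\mathbf w}),\mathcal L(\widehat{\mathbf w})\}\le\Big(1+\frac C{\sqrt{\log n}}\Big)r_n+\frac{r_n-\xi_n}{K-1}+C\rho_n .
$$

*(ii) If $r_n\le n^{-4/5}$, then*

$$
\max\{R(\widehat{\mathbf w}),\mathcal L(\widehat{\mathbf w})\}\le CK(\log n)^4\,n^{-2/3}r_n^{1/6}.
$$

By part (i), cross-validation is asymptotically optimal if $r_n/\rho_n\to\infty$ and either $K\to\infty$ or $\xi_n/r_n\to1$. The last relation holds under the assumptions of Zhang and Liu. The term with $K-1$ reflects the smaller training samples, an effect studied for model selection by Arlot (2008). We have not tried to optimize that term.

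At $r_n=n^{a-1}$, part (ii) gives $n^{(1+a)/6-1+o(1)}$, which exceeds the lower bound in Theorem 1. This gap is a property of cross-validation itself.

**Theorem 3.** *Fix $0<a<1/5$ and $\epsilon>0$. There are a constant $B$ and a sequence of designs satisfying Assumptions 1 and 2, with $r_n$ and $\xi_n$ in $[n^{a-1-\epsilon},n^{a-1}]$ for large $n$, such that under Assumption 3*

$$
\Pr\big[\min\{R(\widehat{\mathbf w}),\mathcal L(\widehat{\mathbf w})\}\ge n^{(1+a)/6-1-\epsilon}\big]\to1 .
$$

The penalty in (3.1) closes the gap.

**Theorem 4.** *Under Assumptions 1–3, with probability at least $1-n^{-2}$ for large $n$,*

$$
\max\{R(\widetilde{\mathbf w}),\mathcal L(\widetilde{\mathbf w})\}\le\Big(1+\frac C{\sqrt{\log n}}\Big)r_n+\frac{r_n-\xi_n}{K-1}+CK(\log n)^5\,n^{-1/2}r_n^{3/8},
$$

*where $C$ depends only on $B$.*

Table 1 collects the results. Lemma 4 below gives $r_n\ge c/n$. Hence the risk ratio is at most $n^{1/6+o(1)}$ for $\widehat{\mathbf w}$ and at most $n^{1/8+o(1)}$ for $\widetilde{\mathbf w}$, with probability tending to one. Letting $a$ decrease to zero shows that both exponents are sharp.

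**Table 1.** Exponent of the worst-case risk ratio at $r_n=n^{a-1}$, over all fixed index bounds, in the sense of Theorems 1–4.

| Method | $0<a<1/5$ | $a\ge1/5$ |
|---|---|---|
| K-fold cross-validation | $(1-5a)/6$ | $0$ |
| Penalized criterion (3.1) | $(1-5a)/8$ | $0$ |
| Best possible weighting rule | $(1-5a)/8$ | $0$ |

## 5 A least favorable design

The design has two parts. A short sequence of models produces errors that cancel. A longer sequence then turns the weights into a free monotone staircase. In this section, constants depend only on a fixed $q\in(0,1/4]$.

### 5.1 Cancellation among nested models

Put

$$
\omega=\frac{q^2}{4+q^2},\qquad \sigma=\Big(\frac12-\omega\Big)\frac q{1-q},\qquad \kappa=\frac{1-2q}q .
$$

Then $\sigma\le1/6$, $\kappa\ge2$ and $\omega+\sigma+\kappa\sigma=1/2$. For an integer $L\ge1$ and $j,k\in\{0,\dots,L\}$, define

$$
\mu_0(k)=\begin{cases}1/2+\sigma,&k=0,\\ \omega+\sigma,&k\ge1,\end{cases}
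\qquad
u_j(k)=\begin{cases}-\sigma q^{j-k},&k\le j,\\ \kappa\sigma,&k>j,\end{cases}
$$

and let $x_j=\ell(\mu_0+u_j)$.

In a cell $k\ge1$, the prediction $\mu_0+u_j$ equals $1/2$ before step $k$. It overshoots the truth at step $k$ and then returns to it geometrically.

**Lemma 1.** *There is a random variable $Z$ on $\{0,\dots,L\}$, with $\Pr(Z=k)\ge c(q/2)^k$, such that:*

*(i) $\mathrm E\{u_j(Z)x_i(Z)\}=0$ for $1\le i\le j\le L$.*

*(ii) If $0\le A\le1$, $F_{-1}=0$ and $F_j=A(2q)^{L-1-j}$ for $0\le j<L$, then*

$$
\Big\|\sum_{j=0}^{L-1}(F_j-F_{j-1})u_j+\kappa Au_L\Big\|_\infty\le(2q)^L .
$$

### 5.2 The candidate models

Let $\mathbf X=(S,Z,H,T)$, where $S$, $Z$ and $(H,T)$ are independent. The sign $S$ is uniform on $\{-1,1\}$, and $Z$ is as in Lemma 1. The variable $T$ takes each value in $\{1,\dots,N\}$ with probability $1/(2N)$, and the value $N+1$ with probability $1/2$. The law of $H\in\{1,2\}$ given $T$ is chosen in Lemma 2.

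We specify all functions at $S=1$. At $S=-1$, a probability $f$ is replaced by $1-f$. Accordingly, errors, indices and all regressors other than the intercept change sign.

With $\beta_1=1/2$ and $\beta_2=1+2\omega$, put

$$
\chi=\frac{\beta_H}{1+\omega(T-1)/N},\qquad v=\chi\,u_L(Z).
$$

Fix $0<\theta\le1/2$. Let $\mathcal H$ be the set of functions $h:\{1,\dots,N+1\}\to\{0,\theta\}$ with $h(N+1)=0$. The possible true probabilities are

$$
\mu_h=\mu_0+h(T)v,\qquad h\in\mathcal H .
$$

The *early* models are labeled $0,\dots,2L$. Model $0$ contains only the intercept. The others add, one at a time,

$$
1\{H=1\}x_1,\quad 1\{H=2\}x_1,\quad\dots,\quad 1\{H=1\}x_L,\quad 1\{H=2\}x_L .
$$

They are followed by the *late* models $[0],\dots,[N]$. Model $[0]$ adds $\ell(\mu_0+v)$. For $s\ge1$, model $[s]$ adds the two regressors

$$
1\{T=s\}\{\ell(\mu_0+yv)-\ell(\mu_0+v)\},\qquad y\in\{0,\theta\}.
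$$

A regressor that is spanned by earlier ones is dropped.

**Lemma 2.** *The law of $H$ given $T$ can be chosen, with both probabilities at least $c$, so that the following hold.*

*(i) Under every $\mu_h$, early model $m$ has limiting prediction $\mu_0+u_{\lceil m/2\rceil}$ on $\{H=1\}$ and $\mu_0+u_{\lfloor m/2\rfloor}$ on $\{H=2\}$. Late model $[s]$ has limiting prediction $\mu_h$ on $\{T\le s\}$ and $\mu_0+v$ on $\{T>s\}$. The models are strictly nested, and Assumption 1 holds with $B=\log(2/\omega)$.*

*(ii) $\mathrm E(v^2\mid T)\asymp\|v\|^2\ge c(q/2)^L$.*

*(iii) Let $0\le\alpha\le1/4$ and $\max_sh(s)\le\alpha\omega/N$. There is $\mathbf w^{\alpha,h}\in\mathcal W$, with total weight at most $2\alpha$ on the late models, such that pointwise*

$$
|f(\mathbf w^{\alpha,h})-\mu_h|\le
\begin{cases}(2q)^L&\text{if the truth is }\mu_0,\\ (2q)^L+2\alpha\theta|v|&\text{if the truth is }\mu_h.\end{cases}
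$$

Part (iii) drives both lower bounds. When the truth is $\mu_h$, the weights reproduce $N$ unknown bits, while the late models contribute a variance of order only $\alpha^2(L+N)/n$. This leads to Theorem 1. When the truth is $\mu_0$, the same weights allow cross-validation to fit $N$ coordinates of noise. This leads to Theorem 3.

## 6 Conclusion

For nested logit models under Assumptions 1–3, the optimality theory of K-fold averaging extends down to a benchmark risk of $n^{-4/5+o(1)}$, and no method extends it to a lower power of $n$. Below that level, cross-validation loses more than is necessary, and a penalty restores the best exponent.

Two questions remain. We have not determined the exact exponents for one given index bound $B$, for which our upper bounds may not be tight. Also, Theorems 2–4 do not cover leave-one-out cross-validation.

## Appendix

## A Verification of the design

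**Proof of Lemma 1.** For $i\ge0$, define

$$
\ell_i^+=\ell\{1/2+\sigma(1-q^i)\},\qquad \ell_i^-=-\ell\{\omega+\sigma(1-q^i)\}.
$$

The sequence $\ell_i^+$ increases from zero and is at most $\log2$. The sequence $\ell_i^-$ is positive and decreasing, with $\ell_0^-=2\log(2/q)$. Since $\omega+\sigma(1-q)\ge q/2$, we have $\ell_1^-\le\ell_0^-/2$.

Put $y_0=1$ and define $y_1,y_2,\dots$ recursively by

$$
\sum_{k=1}^iy_k\ell_{i-k}^-=\ell_i^+ . \tag{A.1}
$$

Subtracting consecutive equations gives

$$
\ell_0^-y_i=\ell_i^+-\ell_{i-1}^++\sum_{k=1}^{i-1}y_k(\ell_{i-1-k}^--\ell_{i-k}^-).
$$

By induction, all $y_i$ are positive and $y_i\ge y_{i-1}/2$ for $i\ge2$. Equation (A.1) then gives $y_i\le1$.

Take $\Pr(Z=k)$ proportional to $y_kq^k$. The normalizing sum lies in $[1,4/3]$, which gives the lower bound on the probabilities. Since $x_i(k)=0$ for $k>i$, the expectation in (i) is a multiple of $\ell_i^+-\sum_{k=1}^iy_k\ell_{i-k}^-=0$.

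For (ii), put $G_j=\sum_{i\le j}(F_i-F_{i-1})u_i+\kappa F_ju_{j+1}$ for $0\le j<L$. For $k\ge1$ we have $G_{k-1}(k)=0$. For $j\ge\max(k,1)$,

$$
G_j(k)-G_{j-1}(k)=F_ju_j(k)\{1-2q+\kappa q-2\kappa q\}=0 .
$$

Hence $G_{L-1}$ vanishes except at $k=0$. There,

$$
|G_{L-1}(0)|=|G_0(0)|=2\sigma(1-q)F_0\le qF_0\le(2q)^L .\qquad\square
$$

**Proof of Lemma 2.** For $0\le y\le1+2\omega$, the function $\mu_0+yu_L$ takes values in $[\omega/2,2/3]$. On this interval, define

$$
\Phi(y)=\mathrm E\{u_L\,\ell(\mu_0+yu_L)\}.
$$

Then $\Phi'(y)\asymp\mathrm Eu_L^2$, and $\Phi(1)=0$ by Lemma 1.

We have $\chi\in[1/4,1/2]$ when $H=1$, and $\chi\in[1+\omega/2,1+2\omega]$ when $H=2$. Thus, for each value of $T$, the two values of $\chi\Phi(\chi)$ have opposite signs and comparable sizes. We can therefore choose conditional probabilities, both at least $c$, such that $\mathrm E\{\chi\Phi(\chi)\mid T\}=0$. Together with Lemma 1(i), this gives

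$$
\mathrm E(vg\mid T)=0\quad\text{for every regressor }g\text{ of model }[0]. \tag{A.2}
$$

For the intercept, (A.2) follows from the symmetry in $S$.

(i) Each stated prediction has its index in the corresponding model, so it suffices to check (2.1). For an early model, this follows from Lemma 1(i), (A.2) and symmetry.

The error of model $[s]$ is $\{1-h(T)\}v1\{T>s\}$. It is orthogonal to the regressors of model $[0]$ by (A.2). It is orthogonal to the remaining regressors of model $[s]$ because the supports are disjoint.

Consecutive limiting predictions differ, so the nesting is strict. At $S=1$ all probabilities lie in $[\omega/2,2/3]$, which gives Assumption 1.

(ii) This follows from $\chi\asymp1$ and $\mathrm Eu_L^2\ge\sigma^2\Pr(Z=L)$.

(iii) The sequence

$$
U(s)=\alpha\{1+\omega(s-1)/N\}+h(s),\qquad 1\le s\le N+1,
$$

is nondecreasing. Give weight $U(1)$ to model $[0]$, and weight $U(s+1)-U(s)$ to model $[s]$ for $s\ge1$. These weights sum to $\alpha(1+\omega)\le2\alpha$. Under $\mu_0$, they contribute

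$$
U(T)v=\alpha\beta_Hu_L+h(T)v \tag{A.3}
$$

to the averaged error.

The remaining weight is $y=1-\alpha(1+\omega)\ge1/2$. Put $A_i=(y+\alpha\beta_i)/(1+\kappa)$ for $i=1,2$. For $0\le j<L$, let the cumulative weight be $A_1(2q)^{L-1-j}$ at early model $2j$, and $A_2(2q)^{L-1-j}$ at early model $2j+1$. Let it be $y$ at model $2L$. These values are nondecreasing, because $A_1\le A_2\le2A_1$, $2q\le1/2$ and $A_2\le y$.

On $\{H=i\}$, the errors $u_0,\dots,u_{L-1}$ receive the weights of Lemma 1(ii) with $A=A_i$, and $u_L$ receives weight $y-A_i$. Up to an error of at most $(2q)^L$, the early models therefore contribute

$$
\{y-(1+\kappa)A_i\}u_L=-\alpha\beta_iu_L .
$$

Adding (A.3) proves the first bound. Under $\mu_h$, only the late predictions change, each by at most $\theta|v|$. This proves the second bound. $\square$

## B Auxiliary lemmas

Throughout this appendix, Assumptions 1 and 2 hold, $n$ is large, and $c$ and $C$ depend only on $B$. Put

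$$
\delta=(\log n)^{-1/2},\qquad \tau=(\log n/n)^{1/2}.
$$

Then $\zeta\tau\sqrt p\le\delta^3$. Since $\zeta^2\ge p$, we also have $M\le p\le\sqrt n$.

We use Bernstein's inequality in the following form. A mean of $\nu$ independent centered variables, bounded by $b$ and with variances at most $s^2$, is at most $C(s\sqrt{x/\nu}+bx/\nu)$ in absolute value with probability at least $1-2e^{-x}$.

Let $\mathrm{KL}(f,g)$ be the Kullback–Leibler divergence between Bernoulli laws with means $f(\mathbf X)$ and $g(\mathbf X)$, averaged over $\mathbf X$. Put $t_m=\mathrm{KL}(\mu,f_m)$.

**Lemma 3.** *For $i<j$, $\mathbf w\in\mathcal W$ and integers $N\ge1$,*

$$
2\|f_i-f_j\|^2\le t_i-t_j,\qquad \sum_mw_mt_m\le B\sqrt{R^*(\mathbf w)}, \tag{B.1}
$$

$$
\sum_{m>N}w_m\le\sqrt{D(\mathbf w)/N},\qquad \sum_mw_m\sqrt{p_m}\le C\sqrt{D(\mathbf w)\log n}. \tag{B.2}
$$

**Proof.** Since $\eta_j-\eta_i\in\mathcal V_j$, equation (2.1) gives $t_i-t_j=\mathrm{KL}(f_j,f_i)$. Pinsker's inequality yields the first bound. Again by (2.1),

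$$
t_m\le\mathrm{KL}(\mu,f_m)+\mathrm{KL}(f_m,\mu)=\langle e_m,\eta_m-\ell(\mu)\rangle=-\langle e_m,\ell(\mu)\rangle .
$$

Averaging over $m$ yields the second bound. It also shows that $t_m\le B$.

For (B.2), put $\gamma_d=\sum_{m:p_m\ge d}w_m$, so that $D(\mathbf w)=\sum_d\gamma_d^2$. We have $\sum_{m>N}w_m\le\gamma_d$ for every $d\le N$, which gives the first inequality. The second follows from $\sum_mw_m\sqrt{p_m}\le\sum_{d\le p}\gamma_dd^{-1/2}$ and the Cauchy–Schwarz inequality. $\square$

Choose orthonormal functions $\varphi_1,\dots,\varphi_p$ such that the entries of $\phi_m=(\varphi_1,\dots,\varphi_{p_m})^\top$ span $\mathcal V_m$. Then $|\phi_m|\le\zeta$. The matrix $\Omega_m=\mathrm E\{\Lambda'(\eta_m)\phi_m\phi_m^\top\}$ has eigenvalues in $[c,1/4]$. Define the random functions

$$
\psi_{m,i}=\Lambda'(\eta_m)\,\phi_m^\top\Omega_m^{-1}\phi_m(\mathbf X_i)\{Y_i-f_m(\mathbf X_i)\}.
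$$

They have mean zero by (2.1). By Bessel's inequality, for every fixed $g$,

$$
\|\psi_{m,i}\|\le C|\phi_m(\mathbf X_i)|,\qquad \mathrm E\langle g,\psi_{m,i}\rangle^2\le C\|g\|^2 . \tag{B.3}
$$

For a sample of size $\nu\in[n/2,n]$, let $z_m=\nu^{-1}\sum_i\psi_{m,i}$. Put $V(\mathbf w)=\mathrm E\|\sum_mw_m\psi_{m,1}\|^2$ and

$$
Q_\nu(\mathbf w)=\mathrm E\|e(\mathbf w)+z(\mathbf w)\|^2=R^*(\mathbf w)+V(\mathbf w)/\nu .
$$

**Lemma 4.**

*(i) For all $\mathbf w\in\mathcal W$, $cD(\mathbf w)\le V(\mathbf w)\le C(\sum_mw_m\sqrt{p_m})^2$.*

*(ii) For fits on a sample of size $\nu\in[n/2,n]$, with probability at least $1-n^{-4}$, for all $i,j,m$,*

$$
\|\widehat f_m-f_m\|+\|z_m\|\le C\tau\sqrt{p_m},\qquad \|\widehat f_m-f_m-z_m\|\le C\zeta\tau^2p_m, \tag{B.4}
$$

$$
|\langle z_i,z_j\rangle-\mathrm E\langle z_i,z_j\rangle|\le C\tau^2\sqrt{\min(p_i,p_j)} . \tag{B.5}
$$

*(iii) For all $\mathbf w\in\mathcal W$, $|R(\mathbf w)-Q_n(\mathbf w)|\le C\delta Q_n(\mathbf w)$.*

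**Proof.** (i) The upper bound follows from (B.3) and Minkowski's inequality.

For the lower bound, define the operators $\Pi_mg=\Lambda'(\eta_m)\phi_m^\top\Omega_m^{-1}\mathrm E(\phi_mg)$. Conditioning on $\mathbf X_1$ and using $\operatorname{var}(Y_1\mid\mathbf X_1)\ge c$, we obtain $V(\mathbf w)\ge c\|\Pi(\mathbf w)\|_{\mathrm{HS}}^2$, where the norm is the Hilbert–Schmidt norm. Moreover, $\langle\varphi_d,\Pi_m\varphi_d\rangle=1\{d\le p_m\}$. Hence $\|\Pi(\mathbf w)\|_{\mathrm{HS}}^2\ge\sum_d\gamma_d^2=D(\mathbf w)$.

(ii) We apply Bernstein's inequality with $x=20\log n$ throughout. Write the index as $\eta_m+\phi_m^\top\mathbf b$. Let $\mathbf s_m$ and $\widehat\Omega_m$ be the gradient and negative Hessian of the mean log-likelihood at $\mathbf b=0$, and put $d_m=\zeta\tau\sqrt{p_m}\le\delta^3$. Entrywise bounds, together with $\mathrm E|\phi_m|^4\le\zeta^2p_m$, give

$$
|\mathbf s_m|\le C\tau\sqrt{p_m},\qquad \|\widehat\Omega_m-\Omega_m\|_{\mathrm{HS}}\le Cd_m .
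$$

On the ball $|\mathbf b|\le C_1\tau\sqrt{p_m}$, the index moves by at most $C_1d_m$. Since $|(\log\Lambda')'|\le1$, the negative Hessian on this ball is within $O(d_m)$ of $\Omega_m$ in operator norm. For a large constant $C_1$, concavity therefore places a unique maximizer $\widehat{\mathbf b}$ inside the ball. The likelihood equation then gives

$$
|\widehat{\mathbf b}-\Omega_m^{-1}\mathbf s_m|\le Cd_m\tau\sqrt{p_m}.
$$

The remainder in the first-order expansion of $\Lambda$ is at most $Cd_m|\phi_m^\top\widehat{\mathbf b}|$ pointwise. This proves (B.4).

For (B.5), suppose $p_i\le p_j$ and expand the inner product as a double sum over observations. The diagonal summands are bounded by $C\zeta^2$ and have variance at most $C\zeta^2p$. Their centered contribution is thus at most $Cn^{-1}(\zeta\tau\sqrt p+\zeta^2\tau^2)\le C/n$.

For the off-diagonal part $O$, we use the standard decoupling by a random subset (see Vershynin, 2018, Section 6.1). For a set $I$ of observations, put $z_i^I=\nu^{-1}\sum_{l\in I}\psi_{i,l}$. Then $O$ is the average of $4\langle z_i^I,z_j^{I^c}\rangle$ over all $I$.

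For a fixed $I$, we have $\|z_i^I\|\le C\tau\sqrt{p_i}$ as above. Conditionally on $z_i^I$, (B.3) and Bernstein's inequality bound the inner product by $C\tau\|z_i^I\|$. These bounds fail with probability at most $n^{-10}$, and the inner product never exceeds $Cn$ in absolute value. By Jensen's inequality,

$$
\mathrm E\big(|O|-C\tau^2\sqrt{p_i}\big)_+\le Cn^{-9}.
$$

Markov's inequality at level $1/n$ and a union bound prove (B.5).

(iii) On the event in (ii), inequality (B.2) and part (i) give

$$
\|\widehat f(\mathbf w)-f(\mathbf w)-z(\mathbf w)\|\le C\delta\sqrt{D(\mathbf w)/n}\le C\delta\sqrt{Q_n(\mathbf w)} . \tag{B.6}
$$

Outside that event, the squared left side is at most $Cn$. Since $Q_n\ge c/n$, (B.6) also holds in root mean square. Minkowski's inequality completes the proof. $\square$

Define

$$
\Delta(\mathbf w)=\Big|CV_K(\mathbf w)-\frac1n\sum_i\varepsilon_i^2-Q_{n-J}(\mathbf w)\Big|+|\mathcal L(\mathbf w)-Q_n(\mathbf w)|
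$$

and $\Gamma_N(\mathbf w)=(\sum_{m>N}w_m\sqrt{t_m})^2$.

**Lemma 5.** *With probability at least $1-n^{-2}$, for all $\mathbf w\in\mathcal W$ and all integers $N\ge K\log^3n$,*

$$
\Delta(\mathbf w)\le C\Big\{\delta Q_n(\mathbf w)+\frac{KN\log^4n}n+\frac{\Gamma_N(\mathbf w)}{N^2}\Big\}.
$$

**Proof.** *Step 1: sparse weights.* We first show that every $\mathbf w$ with at most $s$ nonzero entries satisfies

$$
\Delta(\mathbf w)\le C\delta Q_n(\mathbf w)+CKs\log^3n/n . \tag{B.7}
$$

We may assume $s\le M$. All the quadratic forms involved have bounded coefficients, so it suffices to treat weights that are multiples of $n^{-3}$. There are at most $n^{4s}$ such vectors. We use Bernstein's inequality with $x=10s\log n$, and take union bounds over these vectors, over $s$ and over the folds.

Consider the full sample or one training sample, of size $\nu$. By (B.3) and $\zeta\tau\sqrt s\le1$,

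$$
|\langle e(\mathbf w),z(\mathbf w)\rangle|\le C\tau\sqrt{sR^*(\mathbf w)} .
$$

By (B.5) and Jensen's inequality,

$$
\big|\|z(\mathbf w)\|^2-V(\mathbf w)/\nu\big|\le C\tau^2\sqrt{D(\mathbf w)} .
$$

Combine these bounds with (B.6), using $D/n\le CQ_n$ and $2xy\le\delta x^2+y^2/\delta$. This gives

$$
\big|\|\widehat f(\mathbf w)-\mu\|^2-Q_\nu(\mathbf w)\big|\le C\delta Q_n(\mathbf w)+Cs\log^3n/n .
$$

Next, condition on the training sample for fold $k$ and put $g=\widehat f^{[-k]}(\mathbf w)-\mu$. The variable $g^2-2\varepsilon g$ is bounded by 3, has mean $\|g\|^2$, and has variance at most $9\|g\|^2$. Its average over the fold therefore differs from $\|g\|^2$ by at most $\delta\|g\|^2+CKs\tau^2/\delta$. Averaging over the folds proves (B.7).

*Step 2: distances between models.* Each $F\in\{CV_K,\mathcal L,Q_n,Q_{n-J}\}$ can be written on $\mathcal W$ as $\|\sum_mw_mg_m\|_F^2$, for vectors $g_m$ in a Hilbert space. In all four cases,

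$$
\|g_i-g_j\|_F^2\le C\{|t_i-t_j|+K\tau^2(p_i+p_j)\}. \tag{B.8}
$$

For the last three forms, this follows from (B.1), (B.3) and (B.4). For $CV_K$, we use in addition that the mean square of $\widehat f_i^{[-k]}-\widehat f_j^{[-k]}$ over fold $k$ is at most twice its squared norm plus $CK\tau^2$. This holds for all $i,j,k$ by Bernstein's inequality.

The events used in Steps 1 and 2 hold together with probability at least $1-n^{-2}$. We now fix data in their intersection.

*Step 3: general weights.* Group the indices $m>N$ into blocks $I$ according to the pair

$$
\big(\lfloor N\log(t_m+1/n)\rfloor,\ \lfloor\log p_m\rfloor\big).
$$

Both coordinates are monotone in $m$, so there are at most $CN\log n$ blocks. By (B.8), block $I$ has diameter at most $Cd_I$ in each of the four spaces, where

$$
d_I=\min_{m\in I}\big\{\sqrt{t_m/N}+\tau\sqrt{Kp_m}\big\}.
$$

Put $w_I=\sum_{m\in I}w_m$ and $\Sigma=\sum_Iw_Id_I$. If $\Sigma=0$, then (B.7) applies with $s=N$.

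Otherwise, define a random vector $\mathbf w'$ as follows. Keep the first $N$ weights. In each block with $w_I>0$, draw $s_I=\lceil Nw_Id_I/\Sigma\rceil$ indices independently with probabilities $w_m/w_I$, and give weight $w_I/s_I$ to each draw.

The vector $\mathbf w'$ lies in $\mathcal W$, has mean $\mathbf w$, and has at most $CN\log n$ nonzero entries. Writing $\mathrm E'$ for the expectation over the draws, each of the four forms satisfies

$$
0\le\mathrm E'F(\mathbf w')-F(\mathbf w)\le C\sum_I\frac{w_I^2d_I^2}{s_I}\le\frac{C\Sigma^2}N .
$$

By (B.2) and $N\ge K\log^3n$,

$$
\frac{\Sigma^2}N\le\frac{2\Gamma_N(\mathbf w)}{N^2}+\frac{CKD(\mathbf w)\log^2n}{nN}\le\frac{2\Gamma_N(\mathbf w)}{N^2}+C\delta^2Q_n(\mathbf w).
$$

Finally, $\Delta(\mathbf w)\le\mathrm E'\Delta(\mathbf w')+C\Sigma^2/N$. Applying (B.7) to $\mathbf w'$ proves the lemma. $\square$

## C Proofs of the theorems

We prove the upper bounds first, on the event of Lemma 5. Let $\mathbf w^o$ minimize $R$. By Lemma 4, we have $r_n\ge c/n$ and $D(\mathbf w^o)\le Cnr_n$. Also,

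$$
Q_{n-J}(\mathbf w^o)=Q_n(\mathbf w^o)+\frac{Q_n(\mathbf w^o)-R^*(\mathbf w^o)}{K-1}\le(1+C\delta)r_n+\frac{r_n-\xi_n}{K-1}. \tag{C.1}
$$

By (B.2), there is a constant $C_0\ge1$ such that $\mathbf w^o$ puts at least half of its weight on the first $N$ models whenever $N\ge C_0nr_n$. Since $t_m$ is nonincreasing, (B.1) then gives

$$
t_m\le C\sqrt{r_n}\qquad\text{for all }m>N\ge C_0nr_n . \tag{C.2}
$$

In the proofs of Theorems 2 and 4, every choice of $N$ is at least a positive power of $n$. Assumption 3 therefore ensures $N\ge K\log^3n$.

**Proof of Theorem 2.** (i) By Jensen's inequality and (B.1), $\Gamma_N\le B\sqrt{Q_n}$. Hence

$$
\Gamma_N/N^2\le\delta Q_n+C/(\delta N^4).
$$

Taking $N=\lceil\{n/(K\log^4n)\}^{1/5}\rceil$ in Lemma 5 gives

$$
\Delta(\mathbf w)\le C\delta Q_n(\mathbf w)+C\rho_n\qquad\text{for all }\mathbf w\in\mathcal W. \tag{C.3}
$$

Since $CV_K(\widehat{\mathbf w})\le CV_K(\mathbf w^o)$ and $Q_n\le Q_{n-J}$, it follows that

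$$
(1-C\delta)Q_n(\widehat{\mathbf w})\le Q_{n-J}(\mathbf w^o)+C\delta r_n+C\rho_n .
$$

Now apply (C.1). Lemma 4(iii) transfers the bound to $R(\widehat{\mathbf w})$, and (C.3) transfers it to $\mathcal L(\widehat{\mathbf w})$.

(ii) Take $N=\lceil C_0n^{1/3}r_n^{1/6}\rceil$. Because $r_n\le n^{-4/5}$, we have $N\ge C_0nr_n$. By (C.2),

$$
\Gamma_N/N^2\le C\sqrt{r_n}/N^2\le CN/n .
$$

Thus (C.3) holds with $KN\log^4n/n$ in place of $\rho_n$. Repeat the argument of (i) and use $r_n\le N/n$. $\square$

**Proof of Theorem 4.** Put $b_n=\lambda_n(nr_n)^{3/8}=K(\log n)^5n^{-1/2}r_n^{3/8}$. We claim that, for all $\mathbf w\in\mathcal W$,

$$
\Delta(\mathbf w)\le C\delta Q_n(\mathbf w)+\tfrac12\lambda_nD(\mathbf w)^{3/8}+Cb_n . \tag{C.4}
$$

If $r_n>n^{-4/5}$, then $\rho_n\le b_n$, and (C.4) follows from (C.3).

Otherwise, put $\overline D=\max\{D(\mathbf w),nr_n\}$ and $N=\lceil C_0n^{1/8}\overline D^{3/8}\rceil$. Then $N\ge C_0nr_n$. By (B.2) and (C.2),

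$$
\frac{\Gamma_N(\mathbf w)}{N^2}\le\frac{C\sqrt{r_n}\,D(\mathbf w)}{N^3}\le\frac{C\overline D^{3/2}}{n^{1/2}N^3}\le\frac{CN}n .
$$

Lemma 5 now gives $\Delta(\mathbf w)\le C\delta Q_n(\mathbf w)+C\lambda_n\overline D^{3/8}/\log n$, which implies (C.4).

Comparing the penalized criterion at $\widetilde{\mathbf w}$ and at $\mathbf w^o$ yields

$$
(1-C\delta)Q_n(\widetilde{\mathbf w})+\tfrac12\lambda_nD(\widetilde{\mathbf w})^{3/8}\le Q_{n-J}(\mathbf w^o)+C\delta r_n+Cb_n .
$$

The theorem follows from (C.1), together with Lemma 4(iii) for the risk and (C.4) for the loss. $\square$

**Parameters for the lower bounds.** Put $b=(1+3a)/8$ for Theorem 1 and $b=(1+a)/6$ for Theorem 3. In both cases, $\max(a,1/8)<b<1/5$. It suffices to prove the theorems with $4\epsilon$ in place of $\epsilon$, for $0<\epsilon<\min(a,b-a)/10$. In particular, $\epsilon<1/100$.

Use the design of Section 5 with a fixed $q$ such that $(2q)^\epsilon\le1/4$. From here on, constants may depend on $q$. Let $L$ be the least integer with $(2q)^{2L}\le n^{a-1}/\log n$, so that $L=O(\log n)$. Choose $N$ and $\theta$ by

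$$
N=\lceil n^{b-\epsilon}\rceil,\qquad \theta^2\|v\|^2=n^{-2\epsilon}N/n .
$$

Let $\pi_*$ be the smallest probability of a value of $\mathbf X$. Since $q/2\ge(2q)^{1+\epsilon}$, Lemmas 1 and 2 give, for large $n$,

$$
\min(\|v\|^2,N\pi_*)\ge n^{(a-1)/2-\epsilon},\qquad \theta^2N^2\le Cn^{3b-(1+a)/2-4\epsilon}. \tag{C.5}
$$

In particular, $\theta\to0$.

The support of $\mathbf X$ has $p_*=4(N+1)(L+1)$ points. Every space of functions on it has $\zeta^2\le1/\pi_*$, and hence

$$
\zeta^2p_*\le n^{9/10}. \tag{C.6}
$$

Thus Assumption 2 holds, even if we append the saturated model, which contains all functions of $\mathbf X$.

Under every $\mu_h$, the largest candidate model has error $v1\{T=N+1\}$. Pinsker's inequality and (B.1) therefore give

$$
\xi_n\ge c\|v\|^4\ge cn^{a-1-2\epsilon}.
$$

Lemma 4(iii) gives $r_n\ge\xi_n/2$. To place both quantities in the required interval, it remains in each case to show $r_n=o(n^{a-1})$.

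**Proof of Theorem 1.** Let $\mathcal F_n$ consist of the designs with truths $\mu_h$, $h\in\mathcal H$. Take $\alpha^2=n^{a-b}$. By (C.5), $\theta^2N^2/\alpha^2\le Cn^{-4\epsilon}$, so Lemma 2(iii) applies to every $h$. By Lemma 4, under $\mu_h$,

$$
r_n\le R(\mathbf w^{\alpha,h})\le C\Big\{(2q)^{2L}+\alpha^2\theta^2\|v\|^2+\frac{L+\alpha^2N}n\Big\}=o(n^{a-1}).
$$

This proves (i).

By the Varshamov–Gilbert bound, $\mathcal H$ has a subset of at least $2^{N/8}$ elements that differ pairwise in at least $N/8$ coordinates (Tsybakov, 2009, Lemma 2.9). By Lemma 2(ii), distinct elements of this subset satisfy

$$
\|\mu_h-\mu_{h'}\|^2\ge c\theta^2\|v\|^2 .
$$

By Assumption 1, the divergence between any two of the sample distributions is at most $Cn\theta^2\|v\|^2=o(N)$.

Fano's inequality states that a test among $k$ distributions with pairwise divergences at most $d$ has maximal error probability at least $1-(d+\log2)/\log k$. Apply it to the test that selects the $\mu_h$ nearest to $\widehat g$. With $x_n=c'\theta^2\|v\|^2\ge c'n^{b-1-3\epsilon}$, we obtain

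$$
\min_h\Pr\nolimits_h\{\|\widehat g-\mu_h\|^2<x_n\}\to0 . \tag{C.7}
$$

This proves the first assertion of (ii).

The same argument applies to estimators based on $2n$ observations. Given weights $\check{\mathbf w}$, let $\widehat g$ combine these weights with models fitted on an independent second sample. Its expected loss, conditional on $\check{\mathbf w}$, is $R(\check{\mathbf w})$. By Markov's inequality,

$$
\Pr\nolimits_h\{R(\check{\mathbf w})\le x_n/2\}\le2\Pr\nolimits_h\{\|\widehat g-\mu_h\|^2<x_n\}.
$$

The second assertion now follows from (C.7). $\square$

**Proof of Theorem 3.** Let the truth be $\mu_0$. The weights $\mathbf w^{0,0}$ show that

$$
r_n\le C\{(2q)^{2L}+L/n\}=o(n^{a-1}).
$$

Now take $\alpha=n^{-\epsilon}$ and put $G=n^{-\epsilon}N/n$. By (C.5), $\theta^2N^2/\alpha^2\le Cn^{-2\epsilon}$, so $\mathbf w^{\alpha,h}$ is defined for every $h$. Write $\mathbb P_n$ for the sample mean. All bounds below hold with probability tending to one.

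*Step 1: estimation errors.* Define the out-of-fold errors $\widetilde z_m(i)=\widehat f_m^{[-k(i)]}(\mathbf X_i)-f_m(\mathbf X_i)$. By (B.4) and Bernstein's inequality within each fold, uniformly in $m$,

$$
\mathbb P_n\widetilde z_m^2\le CK\tau^2p_m,\qquad |\mathbb P_n\varepsilon\widetilde z_m|\le CK\tau^2\sqrt p=o(G). \tag{C.8}
$$

Let $z_*$ be the linear term $z_m$ of the saturated model, computed on the full sample. From its definition, $\langle z_*,g\rangle=\mathbb P_n\varepsilon g$ for every function $g$ of $\mathbf X$. By (C.6), Lemma 4 applies to the list with this model appended. Hence $\|z_*\|^2\le C\tau^2NL$.

*Step 2: weights that fit the noise.* For $s\le N$, put $W_s=\mathbb P_n[\varepsilon v1\{T=s\}]$. Then $\mathrm EW_s=0$ and $\mathrm EW_s^2\asymp\|v\|^2/(Nn)$. The summands are bounded and $\|v\|^2/N\ge1/n$, so $\mathrm EW_s^4\le C(\mathrm EW_s^2)^2$. Hölder's inequality gives

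$$
\mathrm E\sum_{s\le N}(W_s)_+\ge c\|v\|\sqrt{N/n}.
$$

By the Efron–Stein inequality, this sum has variance at most $C\|v\|^2/n$. Therefore the choice $h(s)=\theta1\{W_s>0\}$ satisfies

$$
\mathbb P_n[\varepsilon h(T)v]\ge c\theta\|v\|\sqrt{N/n}=cG .
$$

Put $\widetilde e_m=e_m+\widetilde z_m$. For every $\mathbf w$,

$$
CV_K(\mathbf w)-\mathbb P_n\varepsilon^2=\mathbb P_n\widetilde e(\mathbf w)^2-2\mathbb P_n\varepsilon\widetilde e(\mathbf w). \tag{C.9}
$$

At $\mathbf w=\mathbf w^{\alpha,h}$, Lemma 2(iii) gives $e(\mathbf w)=h(T)v+g_0$ with $\|g_0\|_\infty\le n^{(a-1)/2}$. By (C.8) and Assumption 3,

$$
\mathbb P_n\widetilde e(\mathbf w)^2\le C\{\theta^2\mathbb P_nv^2+n^{a-1}+K\tau^2(L+\alpha^2N)\}=o_p(G).
$$

Also, $|\mathbb P_n\varepsilon g_0|\le\|z_*\|\|g_0\|=o(G)$, because $b-a>10\epsilon$. Hence (C.9) is at most $-cG$ at these weights.

*Step 3: the minimizer.* Expression (C.9) is then also at most $-cG$ at $\widehat{\mathbf w}$. Dropping its nonnegative first term and using (C.8), we obtain

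$$
\langle z_*,e(\widehat{\mathbf w})\rangle\ge cG . \tag{C.10}
$$

By the Cauchy–Schwarz inequality,

$$
R^*(\widehat{\mathbf w})\ge\frac{cG^2}{\|z_*\|^2}\ge\frac{cn^{b-1-3\epsilon}}{\log^2n}.
$$

Lemma 4(iii) gives the asserted bound for $R(\widehat{\mathbf w})$.

For the loss, note that

$$
\mathrm E\langle z_*,z_m\rangle=\frac1n\mathrm E\big[\mu(1-\mu)\Lambda'(\eta_m)\phi_m^\top\Omega_m^{-1}\phi_m\big]\ge0 .
$$

By (B.4), (B.5) and (C.6), uniformly in $m$,

$$
\langle z_*,\widehat f_m-f_m\rangle\ge-C\tau^2\sqrt p-C\zeta\tau^3p\sqrt{NL}=-o(G).
$$

Adding this to (C.10) gives $\langle z_*,\widehat f(\widehat{\mathbf w})-\mu\rangle\ge cG$. The same Cauchy–Schwarz argument now bounds $\mathcal L(\widehat{\mathbf w})$ from below. $\square$

## References

Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.

Birgé, L. (1987). Estimating a density under order restrictions: Nonasymptotic minimax risk. *The Annals of Statistics 15*, 995–1012.

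Cavalier, L. and A. B. Tsybakov (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics 10*, 247–282.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability 3*, 146–158.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica 75*, 1175–1189.

Klusowski, J. M. and A. R. Barron (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory 64*, 7649–7656.

Kneip, A. (1994). Ordered linear smoothers. *The Annals of Statistics 22*, 835–866.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory 85*, 98–109.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

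Peng, J., Y. Li, and Y. Yang (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*. arXiv:2309.13239.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, pp. 303–313. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wan, Z., F. Fang, and B. Jiang (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Yu, D., X. Zhang, and H. Liang (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X. and C.-A. Liu (2023). Model averaging prediction by K-fold cross-validation. *Journal of Econometrics 235*, 280–301.

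Zhang, X., D. Yu, G. Zou, and H. Liang (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association 111*, 1775–1790.
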